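# Flows in powers of a reversible Markov chain determine its average mixing time up to a log log factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conductance and multicommodity flow bound the mixing time of a reversible Markov chain on $N$ states through its spectral gap, and this step can cost a factor of order $\log N$. We show that flows carry more information than the gap does.

Suppose that, for some even $t$, the $t$-step chain can route all but a fraction $\epsilon$ of the usual all-pairs demand with congestion at most $r$. Then, for any $\eta>0$, the variation distance from equilibrium after $O_{r,\eta}(t\log\log N)$ steps, averaged over a stationary initial state, is at most $\epsilon+\eta$. The converse holds without loss. Thus flows in powers of the chain determine the average mixing time of every reversible chain up to a factor $O(\log\log N)$ and an arbitrarily small fixed change in accuracy. For transitive chains the same holds for the ordinary mixing time. The factor $\log\log N$ is optimal.

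By duality, slow average mixing is always witnessed, up to this factor, by a metric in which the chain has moved only a small part of the typical distance. As applications, lazy random walks on arc-transitive graphs of bounded diameter, and the natural walks on groups that are products of boundedly many subgroups, mix in $O(\log\log N)$ steps.

## 1 Summary

Let $P$ be a Markov chain on a set $\Omega$ of $N\ge16$ states, reversible with respect to a positive distribution $\pi$. It may be viewed as a network in which the edge $(x,y)$ has capacity $Q(x,y)=\pi(x)P(x,y)$. Suppose that $\pi(x)\pi(y)$ units are to be sent from $x$ to $y$, for all pairs at once. The *congestion* of a routing is the largest ratio of load to capacity. Sinclair [17] called the least possible congestion the *resistance* $\rho(P)$.

Building on work of Diaconis and Stroock [7], he showed that a flow of congestion $\rho$ along paths of length at most $\ell$ gives a spectral gap of at least $1/\rho\ell$. He also proved the converse bound $\rho(P)\le16\tau$, where $\tau$ is the mixing time. So rapid mixing can always be certified by a flow.

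How closely can flows determine the mixing time itself? Any argument that passes through the spectral gap must be prepared to lose a factor $\log N$, since a bounded-degree expander has constant gap and takes $\Omega(\log N)$ steps to mix from every state. But an expander also has large resistance: it is the standard example in which flows and cuts differ by a factor $\log N$ [12]. This suggests that the gap between mixing and relaxation has the same source as the gap between flows and cuts. We prove a general statement of this kind.

Write
$$\bar\Delta(t)=\sum_x\pi(x)\,\|P^t(x,\cdot)-\pi\|_{TV}.$$
The *average mixing time* $\bar\tau(\epsilon)$ is the first time at which this non-increasing function is at most $\epsilon$. If the chain is transitive, as is every random walk on a group, all initial states are alike and $\bar\tau(1/4)=\tau$.

Let $\kappa_r(t)$ be the fraction of the demand that cannot be routed with congestion $r\ge 1$ in the network of the $t$-step chain $P^t$. Our main result (Theorem 7 of Section 5) says that, for every even $t$ and every $\eta>0$,
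$$\kappa_r(t)\le\bar\Delta(t),\qquad\text{and}\qquad \bar\Delta(s)\le\kappa_r(t)+\eta\quad\text{for } s\ge c(r,\eta)\,t\ln\ln N .$$
No assumption is made on degrees, symmetry or the stationary distribution. For comparison, the first even $t$ at which $P^t$ has constant *conductance* is of the order of the relaxation time. Cuts in powers of the chain therefore measure relaxation, while flows in the same networks measure mixing.

The dual form may be the most intuitive. A familiar way to show that a chain has not mixed is to find a metric in which it has moved much less than the distance between two independent samples. Corollary 9 says that this method always succeeds for the average mixing time, up to the factor $\log\log N$. Examples show that this factor cannot be reduced, and that the average over initial states cannot be replaced by a maximum.

Several other characterisations of mixing are known. The worst-case mixing time is equivalent to a hitting time of large sets [1, 16]. The stronger $L^\infty$ mixing time is determined up to a log log factor by the log-Sobolev constant [6] and by the spectral profile [11]. Those two quantities are stable under bounded changes of edge weights, whereas total variation mixing is not [9], even on average or on Cayley graphs [8]. This is one reason to look at $P^t$ and not only at $P$. Chen, Lovász and Pak [4] related flows to the best *lifting* of a chain, which is a different process. Flows have also been combined with the product or recursive structure of particular chains to sharpen their mixing bounds [2, 5]. We know of no earlier general result that deduces from a flow a better dependence on $N$ than the spectral gap gives.

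The proof replaces eigenvalues by mutual information. A flow yields a random path whose individual steps look like steps of the chain and whose endpoints are nearly independent, but which is not Markov. In Section 2 we show that the Markov chain then forgets its initial state exponentially fast, at a rate depending only on the length of the path. Section 3 turns this into a bound on variation distance. Section 4 gives applications to graphs and groups, and Section 5 proves the characterisation.

One limitation should be stated at the outset. Our constants grow like $\exp(O(\ell^2\log\ell))$ in the path length $\ell$. This is harmless in the characterisation, where $\ell$ is bounded. It does mean that we obtain no improvement for chains analysed by long paths, such as the matchings and Ising chains of [17].

## 2 Bounds on mutual information

We assume familiarity with entropy $H$, mutual information $I$ and relative entropy $D$, all in natural units. Throughout this section $\sigma$ is a positive distribution on a finite set, and "reversible" means reversible with respect to $\sigma$.

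**Theorem 1** *For every $\ell\ge1$ there is an integer $T(\ell)$ with the following property. Let $A$ and $B$ be reversible transition matrices, and let $Z_0,\dots,Z_\ell$ be random states, with any joint distribution, such that*
$$\Pr(Z_i=x,\ Z_{i+1}=y)=\sigma(x)A(x,y)\qquad(0\le i<\ell).$$
*Then the stationary Markov chain $(\xi_n)$ with transition matrix $BA$ satisfies*
$$I(\xi_0;\xi_n)\le2^{25}\,I(Z_0;Z_\ell)+2^{6-i}H(\sigma)\qquad\text{for all integers } i\ge1,\ n\ge iT(\ell).$$

The case to keep in mind is that where $B$ is the identity. The extra generality is needed in Section 3.

We first fix some language. A *probe* $W$ is a Markov kernel from the state space to a finite set. Applying a probe at a random state produces a random variable, and every application uses fresh independent randomness. Unless another state is named, probes are applied at a common state $X$ with law $\sigma$. We also write $X$ for the identity probe.

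The *size* of $W$ is $|W|=I(X;W)$. The probe $(U,W)$ applies both $U$ and $W$, and $W^k$ applies $W$ independently $k$ times. The probe $KW$ makes one transition according to $K$ and then applies $W$. For reversible $K$, symmetry and data processing give
$$I(KU;W)=I(U;KW),\qquad |KW|\le|W|,\qquad I(U;W)\le\min\{|U|,|W|\}. \tag{1}$$
Also $|(U,W)|\le|U|+|W|$. For arbitrary random variables, subadditivity of entropy conditional on $U$ gives
$$\sum_{i=1}^kI(U;W_i)\le I(U;W_1,\dots,W_k)+\Theta(W_1,\dots,W_k), \tag{2}$$
where $\Theta(W_1,\dots,W_k)=\sum_iH(W_i)-H(W_1,\dots,W_k)$.

For $\mu\ge1$ we use the information bottleneck functional [18, 19]
$$F_\mu(W)=\max_V\{\mu I(V;W)-|V|\},$$
where $V$ ranges over all probes. The objective is the mean of a continuous function of the conditional law of $X$ given $V$, so the maximum is attained, by Carathéodory's theorem. We call a maximiser a *$\mu$-summary* of $W$. The constant probe has objective value zero. Hence, by (1), for reversible $K$ and any $\mu$-summary $V$ of $W$,
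$$0\le F_\mu(KW)\le F_\mu(W)\le\mu|W|,\qquad |V|\le\mu I(V;W)\le\mu|W|. \tag{3}$$

Now put $b=I(Z_0;Z_\ell)$ and $K_j=(BA)^jB$. Each $K_j$ is reversible, and $K_iAK_j=K_{i+j+1}$. The first lemma says that two probes separated by enough steps share only a small part of their information. It is the only place where the path is used.

**Lemma 2** *Let $0<\epsilon\le\frac12$, $\mu=\lceil\ell/\epsilon\rceil$ and $J=\mu^{\ell(\ell+1)}$. Then for all probes $U$ and $W$,*
$$I(U;K_JW)\le b+\epsilon\,(|U|+|W|).$$

**Proof:** We carry the information in $W$ along the path, replacing it by a summary at each step. Write $F=F_\mu$, $m=\mu^{\ell+1}$ and $J_i=m^{\ell-i}$.

Define probes $V_0=W,V_1,\dots,V_\ell$ as follows. Given $V_i$, the numbers $F(K_nV_i)$ are non-increasing in $n$ and lie in $[0,\mu|V_i|]$. Since $J_i=mJ_{i+1}$, there is an integer $n_i\in[J_{i+1},J_i]$ with
$$F(K_{n_i-J_{i+1}}V_i)-F(K_{n_i}V_i)\le\mu|V_i|/m. \tag{4}$$
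Let $V_{i+1}$ be a $\mu$-summary of $K_{n_i}V_i$. By (3), $|V_i|\le\mu^i|W|$.

Next set $j_\ell=0$ and $j_i=n_i-1-j_{i+1}$. Downward induction shows that
$$0\le n_i-J_{i+1}\le j_i<J_i\qquad(0\le i<\ell).$$
Apply $U$ at $Z_0$, and let $W_i$ be the result of applying $K_{j_i}V_i$ at $Z_i$.

Given $Z_i$, the pair $(W_{i+1},U)$ is independent of $W_i$. It may therefore be regarded as a probe applied at $Z_i$, and it competes in the definition of $F(K_{j_i}V_i)$. By the chain rule,
$$F(K_{j_i}V_i)\ge\big[\mu I(W_{i+1};W_i)-I(W_{i+1};Z_i)\big]+\mu I(U;W_i\mid W_{i+1})-I(U;Z_i\mid W_{i+1}).$$
The pair $(Z_i,Z_{i+1})$ is distributed as a step of $A$, and $j_i+1+j_{i+1}=n_i$. Hence $I(W_{i+1};W_i)=I(V_{i+1};K_{n_i}V_i)$. Also $I(W_{i+1};Z_i)\le|V_{i+1}|$, so the bracket is at least $F(K_{n_i}V_i)$. Moreover $I(U;Z_i\mid W_{i+1})\le I(U;Z_0)=|U|$. Using (4), we obtain
$$I(U;W_i)-I(U;W_{i+1})\le I(U;W_i\mid W_{i+1})\le\frac{|U|}{\mu}+\frac{\mu^i|W|}{m}.$$
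Sum over $i<\ell$ and use $I(U;W_\ell)\le b$. This gives
$$I(U;K_{j_0}W)\le b+\frac{\ell}{\mu}|U|+\frac1\mu|W|.$$
The index $j_0<J$ does not depend on $U$. Replacing $U$ by $(AB)^{J-j_0}U$ and applying (1) completes the proof. □

Lemma 2 cannot be iterated as it stands, because the size of a probe need not fall by a constant factor in a bounded number of steps. We use a different measure,
$$\|W\|=\sup_{|U|>0}\frac{I(U;W)}{|U|^{1/3}}.$$
By (1), $\|W\|\le|W|^{2/3}$, and $\|KW\|\le\|W\|$ for reversible $K$.

The next lemma says that if repeated applications of $W$ share much information, then some small probe detects this. Its proof combines the conditional copies of Zhang and Yeung [20] with a pigeonhole argument of the kind used in [15]. Let $W_0,W_1,\dots$ be independent applications of $W$ at $X$, and put
$$\iota(k)=I(W_0;W_1,\dots,W_k),\qquad \Theta_k=\Theta(W_1,\dots,W_k)=\sum_{i<k}\iota(i).$$
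The function $\iota$ is non-decreasing and bounded, with $\iota(0)=0$.

**Lemma 3** *For every probe $W$ and every $k\ge1$,*
$$\iota(k)\le(8\|W\|)^{3/2}\sqrt k\qquad\text{and}\qquad\Theta_k\le\big(8\|W\|(k-1)\big)^{3/2}.$$

**Proof:** The second bound follows from the first. For the first, we may assume that $k$ maximises $\iota(k)/\sqrt k$ and that $\iota(k)>0$. Then $\iota(16k)\le4\iota(k)$, so some $m\in\{k,2k,\dots,16k\}$ satisfies
$$\iota(m)\le4\iota(k),\qquad\iota(m)-\iota(m-k)\le\iota(k)/4. \tag{5}$$
Write $Y=(W_1,\dots,W_m)=(Y',Y'')$, where $Y'$ consists of the first $k$ entries.

Let $n=16k$. Given $Y$, use fresh randomness to draw $U_1,\dots,U_n$ independently from the conditional law of $W_0$ given $Y$. Then $U=(U_1,\dots,U_n)$ is a probe, independent of $W_0$ given $X$, and
$$|U|\le I(Y;U)\le n\,\iota(m)\le64k\,\iota(k). \tag{6}$$

The variables $W_0,U_1,\dots,U_n$ are independent and identically distributed given $Y$. Consequently $I(Y';U_j)=\iota(k)$ for each $j$, and by exchangeability $\Theta(U_1,\dots,U_n)\le nI(U;W_0)$. Inequality (2) gives
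$$n\,\iota(k)\le I(Y';U)+nI(U;W_0). \tag{7}$$
On the other hand, $I(Y';U)\le I(Y';Y'')+I(Y';U\mid Y'')$. The chain rule bounds the first term by $k\,\iota(m)$. The second equals
$$H(U\mid Y'')-H(U\mid Y)\le n\big[H(W_0\mid Y'')-H(W_0\mid Y)\big]=n\big[\iota(m)-\iota(m-k)\big].$$
By (5), each term is at most $n\,\iota(k)/4$. So (7) yields $I(U;W_0)\ge\iota(k)/2$. Together with (6), this gives
$$\iota(k)/2\le4\|W\|\,(k\,\iota(k))^{1/3},$$
which rearranges to the claim. □

We can now show that $\|\cdot\|$ contracts.

**Lemma 4** *Let $K=K_J$, with $J$ as in Lemma 2 for $\epsilon=2^{-50}$. If $\|W\|\le\beta$ and $\beta^{3/2}\ge2^{19}b$, then $\|KW\|\le\beta/2$.*

**Proof:** We may assume that $\beta>0$. Let $U$ be a probe of size $a>0$, and put $u=a^{2/3}/\beta$. We must show that $I(KU;W)\le a/(2u)$. This follows from (1) when $u\le\frac12$.

Suppose then that $u>\frac12$, which implies $b\le2^{-17}a$. Put $k=\lceil2^{-13}u\rceil$, so that $k-1\le2^{-13}u$ and $k\le3u$. Lemma 3 gives $\Theta_k\le2^{-15}a$.

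Let $V$ be a $\mu$-summary of $W^k$, now with $\mu=2^{16}$. Applying (3), and then (2) to $2\mu$ independent applications of $W^k$, we get
$$2|V|\le2\mu I(V;W^k)\le|V|+\Theta_{2\mu k}.$$
By Lemma 3, $|V|\le(48\mu)^{3/2}a\le(2^{33}-1)a$. Lemma 2 then gives
$$I(KU;V)\le b+2^{-50}(a+|V|)\le2^{-16}a.$$
Comparing the maximiser $V$ with the probe $(V,KU)$ shows that $\mu I(KU;W^k\mid V)\le a$. Hence, by (2),
$$k\,I(KU;W)\le\Theta_k+I(KU;V)+I(KU;W^k\mid V)\le2^{-14}a.$$
Since $k\ge2^{-13}u$, this is the required bound. □

**Proof of Theorem 1:** Take $T(\ell)=2J+4$, with $J$ as in Lemma 4. Put $j=i(J+1)$, so that $K_j=(K_JA)^iB$. Since $\|X\|\le H(\sigma)^{2/3}$, applying Lemma 4 $i$ times gives
$$\|K_jX\|\le\beta,\qquad\text{where }\beta=\max\{2^{-i}H(\sigma)^{2/3},\,(2^{19}b)^{2/3}\}.$$
Let $W$ be the probe that tosses a fair coin, reports the toss, and applies $K_jX$ or $AK_jX$ accordingly. Then $\|W\|\le\beta$. In two applications of $W$ the tosses differ with probability $\frac12$. So by (1) and Lemma 3,
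$$|K_{2j+1}X|=I(K_jX;AK_jX)\le2\,\iota(1)\le2^6\beta^{3/2}\le2^{25}b+2^{6-i}H(\sigma).$$
Finally, $n\ge iT(\ell)\ge2j+2$, so $(BA)^n$ is $K_{2j+1}$ followed by further transitions. Thus $I(\xi_0;\xi_n)\le|K_{2j+1}X|$. □

## 3 Bounds on variation distance

We return to a chain $P$ on $N\ge16$ states, reversible with respect to a positive distribution $\pi$. Neither irreducibility nor aperiodicity is assumed. The paths of a flow need not use the edges of $P$ evenly, and may avoid much of the state space. The following result allows for this.

**Theorem 5** *For every even $\ell\ge2$ and every $\eta\in(0,1)$ there is a constant $c(\ell,\eta)$ with the following property. Let $\gamma=(\gamma_0,\dots,\gamma_\ell)$ be a random sequence of states such that, for some $M\ge1$ and all $x,y$,*

*(i) $\Pr(\gamma_i=x,\ \gamma_{i+1}=y)\le MQ(x,y)$ for $0\le i<\ell$;*

*(ii) $\Pr(\gamma_0=x,\ \gamma_\ell=y)\le M\pi(x)\pi(y)$.*

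*Then*
$$\mathbb E\,\|P^s(\gamma_0,\cdot)-P^s(\gamma_\ell,\cdot)\|_{TV}\le\eta\qquad\text{for all } s\ge c(\ell,\eta)\,M\ln(M\ln N).$$

**Proof:** Reversing $\gamma$ with probability $\frac12$ affects neither the hypotheses nor the conclusion, so assume that its law is invariant under reversal. Let $\alpha$ be the average over $i<\ell$ of the laws of $(\gamma_i,\gamma_{i+1})$. Then $\alpha$ is symmetric and $\alpha\le MQ$. Let $\sigma$ be its marginal. On the support of $\sigma$, put $A(x,y)=\alpha(x,y)/\sigma(x)$.

First we build a path to which Theorem 1 applies. Join three copies of $\gamma$ end to end, drawing each from the law of $\gamma$ conditioned to start where the previous one ended. This gives a sequence $\zeta_0,\dots,\zeta_{3\ell}$. Choose $g$ independently and uniformly from $\{0,\dots,\ell-1\}$, and set $Z_i=\zeta_{g+i}$ for $0\le i\le2\ell$. Every pair $(Z_i,Z_{i+1})$ has law $\alpha$. Conditioning on $g$ and using data processing and (ii),
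$$I(Z_0;Z_{2\ell})\le\ln\ell+I(\gamma_0;\gamma_\ell)\le\ln(\ell M). \tag{8}$$

Next we find the steps of $A$ inside the chain. Run the chain $(X_s)$ with matrix $P$, and *mark* each transition from $x$ to $y$ with probability $\alpha(x,y)/(MQ(x,y))$. A transition out of $x$ is marked with probability $h(x)=\sigma(x)/(M\pi(x))$, and if it is marked its destination has law $A(x,\cdot)$. The unmarked transitions form a substochastic matrix $P_0$ that is reversible with respect to $\pi$.

For $x,y$ in the support of $\sigma$, let
$$B(x,y)=\sum_{k\ge0}P_0^k(x,y)h(y).$$
This is the probability that, starting at $x$, the first marked transition is made from $y$. The matrix $B$ is stochastic, since $x$ is recurrent and $h(x)>0$. It is reversible with respect to $\sigma=M\pi h$.

Let $S_n$ be the time at which the $n$th marked transition is completed, with $S_0=0$, and take $X_0$ with law $\sigma$. Then $(X_{S_n})$ is a stationary chain with matrix $BA$. Since $\sum_kP_0^kh\le1$,
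$$\mathbb E S_1=M\sum_{k\ge0}\langle h,P_0^k1\rangle_\pi=M\sum_{k\ge0}\langle P_0^kh,1\rangle_\pi\le M,$$
and so $\mathbb ES_n\le nM$. Theorem 1 and (8) give
$$I(X_0;X_{S_n})\le2^{25}\ln(\ell M)+64\qquad\text{for } n\ge T(2\ell)\lceil\log_2\ln N\rceil. \tag{9}$$

We convert (9) into a bound on variation distance by an entropy increment argument, as in [3, 10]. Let $\nu_k^x$ be the law of the pair $(X_{S_k},S_k)$ when $X_0=x$. Put
$$\bar\nu_k^x=\sum_yA(x,y)\,\nu_k^y,\qquad H_k=\sum_x\sigma(x)H(\nu_k^x).$$
Conditioning on the time and the starting point of the first marked transition shows that
$$H_{k+1}\ge\sum_x\sigma(x)H(\bar\nu_k^x)=H_k+\sum_{x,y}\alpha(x,y)\,D(\nu_k^y\,\|\,\bar\nu_k^x).$$
Now $H_n\ge H(\sigma)-I(X_0;X_{S_n})$. Also $H_{2n}\le H(\sigma)+1+\ln(2nM)$, because a positive integer variable of mean $m$ has entropy at most $1+\ln m$.

Take $n=\lceil c'\ln(M\ln N)\rceil$, with $c'$ large in terms of $\ell$ and $\eta$. By (9), $(H_{2n}-H_n)/n\le(\eta/4\ell)^2$. By Pinsker's inequality, some $k\in[n,2n)$ therefore satisfies
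$$\sum_{x,y}\alpha(x,y)\,\|\nu_k^y-\bar\nu_k^x\|_{TV}\le\frac\eta{4\ell}.$$
Since $\ell$ is even, we may apply the triangle inequality along the sequence
$$\nu_k^{\gamma_0},\ \bar\nu_k^{\gamma_1},\ \nu_k^{\gamma_2},\ \dots,\ \bar\nu_k^{\gamma_{\ell-1}},\ \nu_k^{\gamma_\ell}.$$
The laws of the steps of $\gamma$, taken in both directions, sum to $2\ell\alpha$. Hence $\mathbb E\|\nu_k^{\gamma_0}-\nu_k^{\gamma_\ell}\|_{TV}\le\eta/2$.

Finally, two copies of the chain that have the same value of $(X_{S_k},S_k)$ can be kept together from time $S_k$ onwards. The laws of $\gamma_0$ and $\gamma_\ell$ are both at most $\ell\sigma$. So Markov's inequality gives
$$\mathbb E\,\|P^s(\gamma_0,\cdot)-P^s(\gamma_\ell,\cdot)\|_{TV}\le\frac\eta2+2\ell\Pr(S_k>s)\le\frac\eta2+\frac{4\ell nM}{s}.$$
This is at most $\eta$ once $s\ge8\ell nM/\eta$. □

If $\gamma_0$ and $\gamma_\ell$ are independent with law $\pi$, then by convexity the conclusion implies $\bar\Delta(s)\le\eta$. We obtain a counterpart of Sinclair's bound for flows along short paths. Call a chain *lazy* if $P(x,x)\ge\frac12$ for all $x$.

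**Corollary 6** *If a lazy reversible chain supports a flow of congestion at most $\rho$, where $\rho\ge1$, along paths of length at most $\ell$, then*
$$\bar\tau(\eta)=O_{\ell,\eta}\big(\rho\ln(\rho\ln N)\big).$$

**Proof:** Choose a path with probability equal to the flow it carries, including the trivial paths from each $x$ to itself. Extend it to a fixed even length by waiting at its endpoint. Theorem 5 applies with $M=2\rho$. □

## 4 Applications

The chains in this section are transitive, so the bounds apply to the ordinary mixing time $\tau$. In each case the same paths, used with the eigenvalue bound of [17], would give $\log N$ in place of $\log\log N$.

**(i) Arc-transitive graphs**

Consider lazy simple random walk on a connected graph of diameter $D$ whose automorphisms act transitively on oriented edges. Choose two independent uniform vertices and a uniform shortest path between them. Extend the path to length $2D$ by waiting at its endpoint.

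The law of each step is invariant under automorphisms. It is therefore a mixture of a uniform edge and a uniform loop, and so is at most $2Q$. Theorem 5 gives
$$\tau=O_D(\log\log N),$$
whatever the degree.

This is optimal already for $D=2$. Take the graph on $\{0,1,2\}^n$ in which two words are adjacent if they differ in every coordinate. After $j$ actual moves, the coordinates agree with their initial values independently with probability $\frac13+\frac23(-\frac12)^j$. Counting agreements shows that $\tau\ge\frac14\log_2n$ for large $n$.

**(ii) Products of subgroups**

Let a group $G$ of order $N$ be a product $G_1G_2\cdots G_\ell$ of subgroups. Consider the walk that picks $i$ uniformly and multiplies on the right by a uniform element of $G_i$.

Given independent uniform $x,y\in G$, write $x^{-1}y=g_1\cdots g_\ell$ with $g_i\in G_i$, by any fixed rule. Put $x_i=xg_1\cdots g_i$. Each $x_i$ is uniform, since $x$ is independent of $x^{-1}y$. Between $x_{i-1}$ and $x_i$ insert a uniform point of their common coset $x_iG_i$. Each of the resulting $2\ell$ steps has law at most $\ell Q$. Hence
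$$\tau=O_\ell(\log\log N).$$
No assumption is needed on how evenly the factorisations are distributed over $G$.

**(iii) Dependent shuffles**

Consider any symmetric random walk on a group of order $N$, and let $\ell$ be even. Suppose that $\ell$ elements $g_1,\dots,g_\ell$, each distributed as the walk after $t$ steps, can be coupled so that their product is uniform. Apply Theorem 5 to $P^t$, with $\gamma_i=xg_1\cdots g_i$ and $x$ independent and uniform. We obtain
$$\tau=O_\ell(t\log\log N).$$
Thus arbitrary dependence between a bounded number of stretches of the walk gains at most a factor $O(\log\log N)$ over independence.

## 5 Multicommodity flow

Give each oriented edge $(x,y)$ the capacity $Q_t(x,y)=\pi(x)P^t(x,y)$. A *partial flow* assigns non-negative weights to simple paths, including paths of length zero, so that the paths from $x$ to $y$ have total weight at most $\pi(x)\pi(y)$. Its *value* is the sum of all the weights. It has congestion at most $r$ if the paths through each edge $e$ have total weight at most $rQ_t(e)$.

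Let $1-\kappa_r(t)$ be the largest value of a partial flow with congestion at most $r$. Thus $\kappa_r(t)=0$ if and only if $\rho(P^t)\le r$.

**Theorem 7** *For every $r\ge1$ and $\eta\in(0,1)$ there is a constant $c(r,\eta)$ such that, for every reversible chain on $N\ge16$ states and every even $t\ge2$,*

*(i) $\kappa_r(t)\le\bar\Delta(t)$;*

*(ii) $\bar\Delta(s)\le\kappa_r(t)+\eta$ for all $s\ge c(r,\eta)\,t\ln\ln N$.*

**Proof:** For every $s$,
$$1-\bar\Delta(s)=\sum_{x,y}\min\{Q_s(x,y),\,\pi(x)\pi(y)\}. \tag{10}$$
Part (i) follows by taking $s=t$ and sending the amounts in (10) directly from $x$ to $y$.

For part (ii), take an optimal partial flow and put $L=\lceil4r/\eta\rceil$. The loads of all the edges sum to at most $r$, so paths longer than $L$ have total weight at most $\eta/4$. Discard them. Let $m(x,y)$ be the weight still sent from $x$ to $y$, so that
$$\sum_{x,y}m(x,y)\ge1-\kappa_r(t)-\eta/4.$$
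We claim that, for some $n=O_{r,\eta}(t\ln\ln N)$,
$$\sum_{x,y}m(x,y)\,\|P^n(x,\cdot)-P^n(y,\cdot)\|_{TV}\le\eta/4. \tag{11}$$

Let $v$ be the total weight of the remaining non-trivial paths. The claim is clear if $v\le\eta/4$. Otherwise choose one of these paths with probability proportional to its weight. Subdivide each of its edges $(x,y)$ by a point $z$, chosen with probability
$$P^{t/2}(x,z)P^{t/2}(z,y)/P^t(x,y).$$
The expected number of times that the new path uses an oriented edge $e$ is at most $2rQ_{t/2}(e)/v$.

Extend the path to length $2L$ by going back and forth along its last edge. Each step now has law at most $4rQ_{t/2}/v$, and the endpoints have law at most $(\pi\times\pi)/v$. Theorem 5, applied to $P^{t/2}$ with $M=16r/\eta$ and accuracy $\eta/4$, proves (11).

By reversibility and the Cauchy–Schwarz inequality,
$$\frac{P^{2n}(x,y)}{\pi(y)}=\sum_z\frac{P^n(x,z)P^n(y,z)}{\pi(z)}\ge\Big(\sum_z\min\{P^n(x,z),P^n(y,z)\}\Big)^2.$$
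The right-hand side is at least $1-2\|P^n(x,\cdot)-P^n(y,\cdot)\|_{TV}$. Since $m\le\pi\times\pi$, it follows from (10) and (11) that
$$1-\bar\Delta(2n)\ge\sum_{x,y}m(x,y)-\eta/2\ge1-\kappa_r(t)-\eta.$$
As $\bar\Delta$ is non-increasing, this proves (ii). □

Flows are dual to metrics [12, 13], and we record the form of this duality that applies to partial flows. Below, $(X_t)$ is the stationary chain, $X$ and $Y$ are independent with law $\pi$, and a metric is allowed to vanish on distinct points.

**Proposition 8** *For every reversible chain,*
$$\kappa_r(t)=\max_d\ \big\{\mathbb E\,d(X,Y)-r\,\mathbb E\,d(X_0,X_t)\big\},$$
*where $d$ ranges over the metrics on $\Omega$ that are bounded by $1$.*

**Proof:** By linear programming duality, the largest value of a partial flow is the minimum, over non-negative edge lengths $w$, of
$$r\sum_eQ_t(e)w(e)+\mathbb E\max\{0,\,1-d_w(X,Y)\},$$
where $d_w$ is the directed shortest-path distance. Hence $\kappa_r(t)$ is the maximum of $\mathbb E\min\{1,d_w(X,Y)\}-r\sum_eQ_t(e)w(e)$.

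Given $w$, average $\min\{1,d_w\}$ with its transpose. Since $Q_t$ and $\pi\times\pi$ are symmetric, this gives a metric whose objective value is at least that of $w$. Conversely, given a metric $d\le1$, the choice $w=d$ has $d_w\ge d$. □

**Corollary 9** *Let $t\ge2$ be even. If a reversible chain has $\bar\Delta(s)\ge\epsilon+\eta$ for some $s\ge c(r,\eta)\,t\ln\ln N$, then there is a metric $d\le1$ with*
$$\mathbb E\,d(X,Y)\ge\epsilon+r\,\mathbb E\,d(X_0,X_t).$$
*Conversely, the existence of such a metric implies $\bar\Delta(t)\ge\epsilon$.* □

Thus at time $t$ the chain has covered at most a fraction $1/r$ of the mean distance. Inequalities comparing these two means are the subject of the theory of nonlinear spectral gaps [14]. In that language, bounds for $P^t$ that hold uniformly over all metric spaces force mixing.

For transitive chains the characterisation can be stated using the resistance alone.

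**Corollary 10** *Let $P$ be ergodic, reversible and transitive. Fix $r\ge8$, and let $t^*$ be the least even $t\ge2$ with $\rho(P^t)\le r$. Then*
$$t^*/2\le\tau=O_r(t^*\log\log N).$$

**Proof:** By [17, Lemma 7], $P^{2\tau}(x,y)\ge\pi(y)/8$ for all $x,y$. Direct routing therefore gives $\rho(P^{2\tau})\le8$. The upper bound is Theorem 7(ii) with $\eta=\frac14$. □

We can also make precise the connection with the gap between flows and cuts. For an ergodic reversible chain, let $\lambda_{max}$ be the largest modulus of a non-trivial eigenvalue, and put $t_{rel}=(1-\lambda_{max})^{-1}$. Write $\Phi$ for conductance.

**Corollary 11** *For every $r\ge1$ there is a constant $c_r$ with the following property. If an ergodic reversible chain has $\bar\tau(\frac14)>c_r\,t_{rel}\ln\ln N$, then at time $t=2\lceil t_{rel}\rceil$,*
$$\Phi(P^t)\ge\tfrac25\qquad\text{and}\qquad\rho(P^t)>r.$$

**Proof:** By [17, Theorem 2], $2\Phi(P^t)\ge1-\lambda_{max}^t\ge1-e^{-2}$. If $\rho(P^t)\le r$, then Theorem 7(ii) contradicts the hypothesis, provided $c_r$ is large enough. □

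So a ratio $\bar\tau/t_{rel}$ of larger order than $\log\log N$ always comes with an unbounded gap between flows and cuts in a power of the chain.

**Remarks:** (a) The factor $\log\log N$ in Theorem 7 is necessary for every even $t$ and every $r\ge2$. On $\{0,1\}^n$, let $P$ flip each bit independently with probability $p<\frac12$, where $(1-2p)^t=\frac12$. Then $P^t$ flips each bit with probability $\frac14$.

Route from $x$ to $y$ through a point that takes each bit from $x$ or $y$ at random. Both steps have law exactly $Q_t$, so $\kappa_2(t)=0$. But after $s$ steps each bit agrees with its initial value with probability $\frac12(1+2^{-s/t})$. Hence $\bar\Delta(s)=1-o(1)$ for $s\le\frac13t\log_2n$.

(b) The average over initial states cannot be replaced by a maximum. The biased walk on a path of $N$ states, discussed in [17, Section 2], has bounded resistance. So does the square of its lazy version. Yet that lazy walk needs $\Omega(N)$ steps to mix from the light end of the path.

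(c) The proof gives $T(\ell)=\exp(O(\ell^2\log\ell))$. Random walk on a cycle shows that at least quadratic growth is needed. We do not know whether polynomial growth suffices. If it does, Corollary 6 would apply usefully to the long canonical paths of [17], and would replace the factor $\log N$ in their average mixing bounds by $\log(\rho\log N)$, at the price of a polynomial in $\ell$.
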